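\documentclass[a4paper,11pt,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newcommand{\scal}[2]{\langle{#1}\mid{#2}\rangle}
\newcommand{\HH}{\mathcal H}
\newcommand{\GG}{\mathcal G}
\newcommand{\KK}{\mathcal K}
\newcommand{\NN}{\mathbb N}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\cran}{\overline{\operatorname{ran}}\,}
\newcommand{\zer}{\operatorname{zer}}
\newcommand{\gra}{\operatorname{gra}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\labelenumi}{(\roman{enumi})}
\numberwithin{equation}{section}

\begin{document}
\title{\sffamily The variable metric forward--backward--forward algorithm
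for monotone inclusions that may have no solution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We analyze V\~u's variable metric forward--backward--forward algorithm
without assuming that the sum of the two operators has a zero. The
iterates, divided by the sum of the step sizes, always converge strongly,
and their limit identifies the element $v$ of least norm in the closure of
the range of the sum. We also determine how fast the iterates escape when
there is no zero. If $v$ belongs to the range, the metric is fixed, and
the data are normalized, then the worst-case error after $n$ steps of size
$\gamma$ has the exact order $1/(n\gamma)+\gamma^2/\sqrt n$. Thus a fixed
step gives the rate $n^{-1/2}$, and the best step gives $n^{-5/6}$. The
residuals can fail to converge for every fixed step, even in $\RR^4$, but
they converge to $v$ for suitable decreasing steps. An application to
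primal--dual inclusions is given.
\end{abstract}

\section{Introduction}

Many problems in optimization and nonlinear analysis amount to solving
$0\in Ax+Bx$ in a real Hilbert space, where $A$ is maximally monotone and
$B$ is monotone and Lipschitzian. Tseng's forward--backward--forward
algorithm \cite{Tseng} treats the two operators separately. Errors were
allowed in \cite{BAC}, and V\~u \cite[Theorem~3.1]{Vu} proved weak
convergence when the metric changes from one iteration to the next. More
general metrics and kernels have since been introduced
\cite{BAD,BuiC,Gis}, and rates are surveyed in \cite{TD}. These
convergence theorems assume that a solution exists.

For a nonexpansive operator $T$, no such assumption is needed. Let $v$ be
the element of least norm in $\cran(\Id-T)$. Pazy \cite{Pazy} showed that
$T^nx/n\to-v$. If $v\in\ran(\Id-T)$, then $(T^nx+nv)$ is bounded
\cite[Fact~3.4]{BDM}, so the error is $O(1/n)$. If $T$ is averaged, then
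$T^nx-T^{n+1}x\to v$ \cite{BBR}. These facts underlie the study of
inconsistent problems for the forward--backward, Douglas--Rachford, and
primal--dual hybrid gradient methods \cite{ADLL,Moursi,PR,RLY}; see
\cite{ACT,Reich} for proximal point methods. They do not apply to Tseng's
iteration, which need not be nonexpansive even when $A=0$ \cite{GLG}.
Proximal iterates are known to be unbounded in the absence of zeros
\cite{Rock}, also under relative errors \cite{SS2}, but we know of no
finer result of this kind for Tseng's algorithm with a general $B$, even
in a fixed metric.

In this paper we remove the solvability assumption from
\cite[Theorem~3.1]{Vu}, for the same algorithm, metrics, and errors.
Pazy's limit remains valid. The other two facts above fail, and we find
what replaces them. Section~\ref{s:2} fixes the notation and contains a
lemma on monotone Lipschitzian operators. Section~\ref{s:3} contains the
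main theorem and the examples that show its rate to be exact.
Section~\ref{s:4} treats the composite inclusions of \cite{CP,Vu}.

\section{Notation and background}\label{s:2}

All Hilbert spaces are real, with scalar product $\scal{\cdot}{\cdot}$ and
norm $\|\cdot\|$, and $\to$ denotes strong convergence. The set of summable
nonnegative sequences is $\ell^1_+(\NN)$. We write $\xi_n\asymp\xi'_n$ if
$\xi_n/\xi'_n$ lies between two positive constants for large $n$. Let
$\KK$ be a Hilbert space and $\alpha>0$. The Loewner order is
$\succcurlyeq$, and $\mathcal P_\alpha(\KK)$ is the set of bounded
self-adjoint operators $U\succcurlyeq\alpha\Id$. For such $U$ we set
$\scal xy_U=\scal{Ux}y$ and $\|x\|_U=\scal{Ux}x^{1/2}$. Inversion reverses
the order. If $(U_n)_{n\in\NN}$ is a bounded sequence in
$\mathcal P_\alpha(\KK)$ and $(1+\eta_n)U_{n+1}\succcurlyeq U_n$ with
$(\eta_n)_{n\in\NN}\in\ell^1_+(\NN)$, then it converges pointwise to an
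element of $\mathcal P_\alpha(\KK)$ \cite[Lemmas~2.1 and~2.3]{CV}.

The graph, range, set of zeros, and resolvent of $M\colon\KK\to2^\KK$ are
$\gra M$, $\ran M$, $\zer M$, and $J_M=(\Id+M)^{-1}$. We use the following
facts from \cite[Chapters~20--25]{BC}. If $M$ is maximally monotone, then
$\cran M$ is convex, $\gra M$ is sequentially closed in the
weak$\times$strong topology, and $M+B$ is maximally monotone for every
monotone Lipschitzian $B\colon\KK\to\KK$. For $U\in\mathcal P_\alpha(\KK)$,
the operator $UM$ is maximally monotone for $\scal\cdot\cdot_{U^{-1}}$, so
$J_{UM}$ is single-valued and defined everywhere. Every monotone operator
has a maximally monotone extension. Finally, a map $T$ from a subset of
$\KK$ to $\KK$ which is firmly nonexpansive, that is,
$\scal{x-y}{Tx-Ty}\geq\|Tx-Ty\|^2$, has a firmly nonexpansive extension to
$\KK$ (Kirszbraun--Valentine).

The next lemma says that if the monotonicity inequality of $B$ is an
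equality along a ray, then $B$ is almost affine along parallel rays. Its
first step is the two-point case of the transportation formula of
\cite{BSS}.

\begin{lemma}\label{l:ray}
Let $\beta>0$, let $B\colon\KK\to\KK$ be monotone and $\beta$-Lipschitzian,
and let $z,g\in\KK$ satisfy $\scal{B(z-sg)-Bz}{g}=0$ for every $s\geq0$.
Set $\xi=Bz-B(z-g)$. Then, for all $x\in\KK$, $h>0$, and $t>0$,
\begin{equation}\label{e:ray}
\|Bx-B(x-hg)-h\xi\|\leq5\beta\sqrt{h/t}\;\|x-z+tg\|.
\end{equation}
\end{lemma}

\begin{proof}
Let $p,q\in\KK$, $m=(p+q)/2$, and $b=(Bp+Bq)/2$. For every $y\in\KK$,
\[
0\leq\tfrac12\scal{By-Bp}{y-p}+\tfrac12\scal{By-Bq}{y-q}
=\scal{By-b}{y-m}+\tfrac14\scal{Bp-Bq}{p-q}.
\]
For $y=m+(b-Bm)/(2\beta)$, the Lipschitz property gives
$\scal{By-b}{y-m}\leq-\|b-Bm\|^2/(4\beta)$. Hence
\begin{equation}\label{e:mid}
\Big\|\frac{Bp+Bq}2-B\Big(\frac{p+q}2\Big)\Big\|^2
\leq\beta\scal{Bp-Bq}{p-q}.
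\end{equation}
The right-hand side vanishes when $p$ and $q$ lie on the ray. By
continuity, $B(z-sg)=Bz-s\xi$ for every $s\geq0$. Also $\scal\xi g=0$.

Now put $y=x-z+tg$ and, for $s\geq0$,
\[
G(s)=B(z-sg+y)-B(z-sg),\qquad\psi(s)=\scal{G(s)}g+\scal\xi y.
\]
Then $\|G(s)\|\leq\beta\|y\|$. For $s'\geq0$, monotonicity at $z-sg+y$ and
$z-s'g$ reads
\[
\scal{G(s)}y+(s'-s)\psi(s)\geq0.
\]
Letting $s'\to+\infty$ gives $\psi(s)\geq0$, and taking $s'=0$ gives
$s\psi(s)\leq\beta\|y\|^2$. Therefore
\[
\scal{Bx-B(x-2hg)}{2hg}=2h\big(\psi(t)-\psi(t+2h)\big)\leq2h\beta\|y\|^2/t.
\]
Set $S(h)=(Bx-B(x-hg))/h$. By \eqref{e:mid} with $p=x$ and $q=x-2hg$,
\[
\|S(h)-S(2h)\|\leq\beta\|y\|\sqrt{2/(ht)}.
\]
Since $G$ is bounded, $S(2^jh)\to\xi$ as $j\to+\infty$. Summing the last
estimate over $h,2h,4h,\ldots$ proves \eqref{e:ray}, because
$\sqrt2/(1-2^{-1/2})<5$.
\end{proof}

\section{The variable metric algorithm without solvability}\label{s:3}

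The setting below is that of \cite[Theorem~3.1]{Vu}, with two differences:
$\zer(A+B)$ may be empty, and the step sizes may tend to zero.

\begin{theorem}\label{t:main}
Let $\KK$ be a Hilbert space, let $\alpha,\beta>0$, let
$\varepsilon\in\left]0,1\right[$, and let
$(\eta_n)_{n\in\NN}\in\ell^1_+(\NN)$. Let $(U_n)_{n\in\NN}$ be a sequence in
$\mathcal P_\alpha(\KK)$ such that
\begin{equation}\label{e:metric}
\mu=\sup_{n\in\NN}\|U_n\|<+\infty\quad\text{and}\quad
(\forall n\in\NN)\quad(1+\eta_n)U_{n+1}\succcurlyeq U_n,
\end{equation}
and let $U$ be its pointwise limit. Let $A\colon\KK\to2^\KK$ be maximally
monotone, let $B\colon\KK\to\KK$ be monotone and $\beta$-Lipschitzian, set
$M=A+B$, and let $v$ be the minimizer of $\|\cdot\|_U$ over $\cran M$. Let
$(a_n)_{n\in\NN}$, $(b_n)_{n\in\NN}$, $(c_n)_{n\in\NN}$ be absolutely
summable in $\KK$, and let
$\gamma_n\in\left]0,(1-\varepsilon)/(\beta\mu)\right]$ satisfy
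$t_n=\sum_{k<n}\gamma_k\to+\infty$. Starting from $x_0\in\KK$, iterate
\begin{equation}\label{e:alg}
(\forall n\in\NN)\quad\left\lfloor
\begin{array}{l}
y_n=x_n-\gamma_nU_n(Bx_n+a_n)\\
p_n=J_{\gamma_nU_nA}\,y_n+b_n\\
q_n=p_n-\gamma_nU_n(Bp_n+c_n)\\
x_{n+1}=x_n-y_n+q_n.
\end{array}\right.
\end{equation}
Put $\widetilde p_n=p_n-b_n$ and define the residual
$u_n=\gamma_n^{-1}U_n^{-1}(y_n-\widetilde p_n)+B\widetilde p_n
\in M\widetilde p_n$. Then:
\begin{enumerate}
\item $x_n/t_n\to-Uv$ and $p_n/t_n\to-Uv$.
\item $(x_n)_{n\in\NN}$ is bounded if and only if $\zer M\neq\varnothing$.
If $\zer M=\varnothing$, then $\rho_n=\|J_{t_nUM}0\|_{U^{-1}}\to+\infty$ and
$\max_{k\leq n}\|x_k\|\asymp\rho_n$. If moreover $\KK$ is
finite-dimensional, then $\|x_n\|\asymp\rho_n$.
\item Suppose that $v\in Mz$ for some $z\in\KK$, and set
\[
\Delta_n=\|x_n-z+t_nUv\|+\Big(\sum_{k<n}\gamma_k^2\|u_k-v\|^2\Big)^{1/2}.
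\]
\begin{enumerate}
\item $\Delta_n\leq C\big(1+\sum_{k<n}\gamma_k\|U_kv-Uv\|
+(\sum_{k<n}\gamma_k^4)^{1/2}\big)$.
\item Suppose also that $(\gamma_n)_{n\in\NN}$ is nonincreasing, that
$\sum_{n}\gamma_n\|U_nv-Uv\|<+\infty$, and that
\begin{equation}\label{e:two}
\big(\exists(\nu_n)_{n\in\NN}\in\ell^1_+(\NN)\big)(\forall n\in\NN)\quad
(1+\nu_n)U_n\succcurlyeq U_{n+1}.
\end{equation}
Then $\Delta_n\leq C\big(1+(\sum_{k<n}\gamma_k^6)^{1/2}\big)$.
\end{enumerate}
\item Suppose that \eqref{e:two} holds; $v$ need not belong to $\ran M$.
\begin{enumerate}
\item If $\sum_n\gamma_n^2=+\infty$, then
\[
\varlimsup_{n\to+\infty}
\frac{\sum_{k<n}\gamma_k^2\|u_k-v\|^2}{\sum_{k<n}\gamma_k^2}
\leq C\|v\|^2\varlimsup_{n\to+\infty}\gamma_n^2.
\]
\item If $a_n=b_n=c_n=0$ and $\gamma_n=\gamma_0(n+1)^{-\theta}$ for all
$n$, where $0<\theta<1/2$, then $u_n\to v$.
\end{enumerate}
\end{enumerate}
The constants $C$ depend only on $\alpha,\beta,\mu,\varepsilon$, on upper
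bounds for the series assumed to converge, and, in {\rm(iii)}, on upper
bounds for $\|x_0-z\|$ and $\|v\|$.
\end{theorem}

\begin{proof}
The value of $C$ may change from line to line. Set $W_n=U_n^{-1}$,
$W=U^{-1}$, and $g=Uv$. Then
$\alpha^{-1}\Id\succcurlyeq W_n\succcurlyeq\mu^{-1}\Id$ and
$(1+\eta_n)W_n\succcurlyeq W_{n+1}$, and $\gamma_nU_nB$ is
$(1-\varepsilon)$-Lipschitzian for $\|\cdot\|_{W_n}$. Since $v$ is a
projection onto a closed convex set,
\begin{equation}\label{e:proj}
(\forall u\in\cran M)\quad\scal{g}{u-v}\geq0\quad\text{and}\quad
\|u-v\|_U^2\leq\|u\|_U^2-\|v\|_U^2.
\end{equation}
Define $e_n=\gamma_nU_n(Bx_n-B\widetilde p_n+a_n)$ and
$d_n=b_n-\gamma_nU_n(Bp_n-B\widetilde p_n+c_n)$. Then
$\|d_n\|\leq2\|b_n\|+\|c_n\|/\beta$ is summable, and \eqref{e:alg} becomes
\begin{equation}\label{e:hpe}
x_{n+1}-d_n=x_n-\gamma_nU_nu_n=\widetilde p_n+e_n.
\end{equation}
In particular,
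\begin{equation}\label{e:xp}
\varepsilon\|x_n-\widetilde p_n\|_{W_n}
\leq\gamma_n\big(\|u_n\|_{U_n}+\|a_n\|_{U_n}\big).
\end{equation}

We first compare the iterates with a moving reference point. Let
$m\in\NN$ and, for $k\geq m$, let $z_k,w_k,r_k\in\KK$ and $\delta_k\geq0$
satisfy
\begin{equation}\label{e:ref}
\scal{\widetilde p_k-z_{k+1}+r_k}{u_k-w_k}\geq-\delta_k.
\end{equation}
This holds with $\delta_k=0$ whenever $w_k\in M(z_{k+1}-r_k)$. Set
\begin{align*}
h_k&=z_{k+1}-z_k+\gamma_kU_kw_k,\\
f_k&=\gamma_kU_k\big(Bx_k-B(x_k-\gamma_kU_kw_k-r_k)+a_k\big)-r_k,
\end{align*}
and note that
\begin{equation}\label{e:f}
r_k=0\quad\Rightarrow\quad\|f_k\|\leq C\big(\gamma_k^2\|w_k\|+\|a_k\|\big).
\end{equation}
Fix $k$, write $|\cdot|=\|\cdot\|_{W_k}$, and put
\[
P=\widetilde p_k-z_{k+1}+r_k,\qquad
X=x_k-\gamma_kU_kw_k-r_k-\widetilde p_k,\qquad Y=e_k-r_k.
\]
By \eqref{e:hpe}, we have $P+X=x_k-z_k-h_k$, $P+Y=x_{k+1}-d_k-z_{k+1}$, and
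$X-Y=\gamma_kU_k(u_k-w_k)$. Hence \eqref{e:ref} gives
\[
|P+Y|^2\leq|P+X|^2+|Y|^2-|X|^2+2\gamma_k\delta_k.
\]
Moreover, $Y-f_k=\gamma_kU_k(B(\widetilde p_k+X)-B\widetilde p_k)$, so
$|Y|\leq(1-\varepsilon)|X|+|f_k|$. This implies
$|Y|^2\leq(1-\varepsilon)|X|^2+|f_k|^2/\varepsilon$ and
$|X-Y|^2\leq8|X|^2+2|f_k|^2$. With
$\omega_k=2|f_k|^2/\varepsilon+2\gamma_k\delta_k$, we obtain
\begin{equation}\label{e:step}
\|x_{k+1}-d_k-z_{k+1}\|_{W_k}^2
+\frac\varepsilon8\gamma_k^2\|u_k-w_k\|_{U_k}^2
\leq\|x_k-z_k-h_k\|_{W_k}^2+\omega_k.
\end{equation}
Let $E_k=\big(\|x_k-z_k\|_{W_k}^2+\frac\varepsilon8\sum_{j=m}^{k-1}
\gamma_j^2\|u_j-w_j\|_{U_j}^2\big)^{1/2}$. By \eqref{e:step} and the
triangle inequality,
\[
E_{k+1}\leq\sqrt{1+\eta_k}\,
\Big(\sqrt{(E_k+\|h_k\|_{W_k})^2+\omega_k}+\|d_k\|_{W_k}\Big).
\]
Since $\sqrt{(s+\sqrt q)^2+\omega}\leq s+\sqrt{q+\omega}$ for
$s,q,\omega\geq0$, induction yields, for $n\geq m$,
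\[
E_n\leq\prod_{k=m}^{n-1}\sqrt{1+\eta_k}\;
\bigg(E_m+\sum_{k=m}^{n-1}\big(\|h_k\|_{W_k}+\|d_k\|_{W_k}\big)
+\Big(\sum_{k=m}^{n-1}\omega_k\Big)^{1/2}\bigg).
\]
Thus, with all sums taken over $m\leq k<n$, and with $C$ depending only on
$\alpha,\mu,\varepsilon$, and $\sum_{j\in\NN}\eta_j$,
\begin{multline}\label{e:track}
\|x_n-z_n\|+\Big(\sum\gamma_k^2\|u_k-w_k\|^2\Big)^{1/2}\\
\leq C\bigg(\|x_m-z_m\|+\sum\big(\|h_k\|+\|d_k\|\big)
+\Big(\sum\big(\|f_k\|^2+\gamma_k\delta_k\big)\Big)^{1/2}\bigg).
\end{multline}
Unless stated otherwise, we apply this with $m=0$, $r_k=0$, and
$\delta_k=0$.

\medskip
(i) and (iii)(a): Let $(z,w)\in\gra M$, and take $z_k=z-t_kg$ and $w_k=w$.
By monotonicity and \eqref{e:proj},
\[
\scal{\widetilde p_k-z_{k+1}}{u_k-w}\geq t_{k+1}\scal g{u_k-w}
\geq-t_{k+1}\scal g{w-v}.
\]
So \eqref{e:ref} holds with $\delta_k=t_{k+1}\scal g{w-v}\geq0$, and
$h_k=\gamma_k(U_kw-g)$. By \eqref{e:f}, the right-hand side of
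\eqref{e:track} is at most
\[
C\bigg(1+\|x_0-z\|+\sum_{k<n}\gamma_k\|U_kw-g\|
+\|w\|\Big(\sum_{k<n}\gamma_k^4\Big)^{1/2}+t_n\sqrt{\scal g{w-v}}\bigg).
\]
For $w=v$, this is (iii)(a). In general, $U_kw\to Uw$ and
$\sum_{k<n}\gamma_k^4=O(t_n)$, so
\[
\varlimsup\|x_n/t_n+g\|\leq C\big(\|U(w-v)\|+\sqrt{\scal g{w-v}}\big).
\]
Letting $w\to v$ in $\ran M$ gives $x_n/t_n\to-g$. Then
$x_n-x_{n+1}=o(t_n)$, and \eqref{e:hpe} and \eqref{e:xp} give
$x_n-p_n=o(t_n)$.

\medskip
(ii): If $\zer M\neq\varnothing$, then \eqref{e:track} with
$z_k=z\in\zer M$ and $w_k=0$ shows that $(x_n)_{n\in\NN}$ is bounded.
Suppose that $\zer M=\varnothing$. For $\lambda>0$, set
$\zeta_\lambda=J_{\lambda UM}0$ and $\rho(\lambda)=\|\zeta_\lambda\|_W$, so
that $-W\zeta_\lambda/\lambda\in M\zeta_\lambda$. Monotonicity and the
Cauchy--Schwarz inequality give
\[
\big(\rho(\lambda)-\rho(\lambda')\big)
\big(\rho(\lambda)/\lambda-\rho(\lambda')/\lambda'\big)\leq0.
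\]
Hence $\rho(\lambda)$ is nondecreasing and $\rho(\lambda)/\lambda$ is
nonincreasing. If $\rho$ were bounded, a weak sequential cluster point of
$\zeta_\lambda$ as $\lambda\to+\infty$ would be a zero of $M$. So
$\rho_n=\rho(t_n)\to+\infty$. Applying \eqref{e:track} at each index up to
$n$, with $z_k=\zeta_{t_n}$ and $w_k=-W\zeta_{t_n}/t_n$, we get
$\max_{k\leq n}\|x_k\|=O(\rho_n)$. By dominated convergence, it follows that
\begin{equation}\label{e:small}
\big(\forall(\theta_k)_{k\in\NN}\in\ell^1_+(\NN)\big)(\forall j\in\{1,2\})
\quad\sum_{k<n}\theta_k\|x_{k+1}\|^j=o(\rho_n^j).
\end{equation}

For the lower bound, let $\Lambda=2\mu\alpha^{-1}(1+\sum_k\eta_k)\geq2$.
Given $n\geq1$, set
\[
z=\zeta_{t_n/\Lambda},\qquad w=-\Lambda Wz/t_n\in Mz,\qquad
\overline x_n=\frac1{t_n}\sum_{k<n}\gamma_kx_k.
\]
Then $\rho_n/\Lambda\leq\|z\|_W\leq\rho_n$. Inequality \eqref{e:step} with
$z_k=z$ and $w_k=w$ gives
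\begin{align*}
2\gamma_k\scal{x_k-z}w&\leq\|x_k-z\|_{W_k}^2-\|x_{k+1}-z\|_{W_{k+1}}^2
+\eta_k\|x_{k+1}-z\|_{W_k}^2\\
&\quad+2\|d_k\|_{W_k}\|x_{k+1}-z\|_{W_k}
+C\big(\gamma_k^2\|w\|^2+\|a_k\|^2\big).
\end{align*}
Sum over $k<n$. The second line contributes
$O(\rho_n+\rho_n^2/t_n)=o(\rho_n^2)$. In the first line we use
$\|x-z\|_{W_k}^2\leq2\alpha^{-1}(\|x\|^2+\mu\|z\|_W^2)$ and
\eqref{e:small}. The result is
\[
2\Lambda\scal{z-\overline x_n}z_W\leq\Lambda\|z\|_W^2+o(\rho_n^2).
\]
Hence $s_n=\zeta_{t_n/\Lambda}/\rho(t_n/\Lambda)$ satisfies $\|s_n\|_W=1$
and, for large $n$,
\begin{equation}\label{e:low}
\scal{\overline x_n}{s_n}_W\geq\rho_n/(3\Lambda).
\end{equation}
This proves $\max_{k\leq n}\|x_k\|\asymp\rho_n$. In particular, the
iterates are unbounded.

Now let $\KK$ be finite-dimensional, and suppose that $\|x_n\|/\rho_n\to0$
along a subsequence. We may assume that $s_n\to s$ along it. For
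$(p,u)\in\gra M$, monotonicity gives
$\scal{\zeta_\lambda}u\leq\scal pu+\scal p{\zeta_\lambda}_W/\lambda$.
Dividing by $\rho(\lambda)$, with $\lambda=t_n/\Lambda$, and passing to the
limit, we get $\scal su\leq0$. Hence \eqref{e:hpe} yields
\[
\scal{W_{k+1}x_{k+1}}s\geq\scal{W_kx_k}s
-\|s\|\big(\|W_{k+1}-W_k\|\,\|x_{k+1}\|+\|W_kd_k\|\big).
\]
The operators $(1+\eta_k)W_k-W_{k+1}$ are positive and have summable
traces. So $\sum_k\|W_{k+1}-W_k\|<+\infty$, and $\|W_k-W\|\to0$. By
\eqref{e:small},
\[
\scal{W_nx_n}s\geq\frac1{t_n}\sum_{k<n}\gamma_k\scal{W_kx_k}s-o(\rho_n)
=\scal{\overline x_n}s_W-o(\rho_n).
\]
Since $\overline x_n=O(\rho_n)$, \eqref{e:low} shows that the right-hand
side is at least $\rho_n/(3\Lambda)-o(\rho_n)$ along the subsequence. This
is a contradiction.

\medskip
(iii)(b): For $s\geq0$ and $(p,u)\in\gra M$, monotonicity and
\eqref{e:proj} give $\scal{p-z+sg}{u-v}\geq0$. By maximality,
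$v\in M(z-sg)$, that is, $v-B(z-sg)\in A(z-sg)$. Since both $A$ and $B$ are
monotone, $\scal{B(z-sg)-Bz}g=0$. So Lemma~\ref{l:ray} applies, and its
vector $\xi$ satisfies $\|\xi\|\leq\beta\|g\|$. Take
\[
w_k=v,\qquad r_k=\gamma_k^2U_k\xi,\qquad z_k=z-t_kg+r_{k-1},
\qquad\text{where }r_{-1}=0.
\]
Then $w_k\in M(z_{k+1}-r_k)$ and $h_k=\gamma_k(U_kv-g)+r_k-r_{k-1}$. By
\eqref{e:metric} and \eqref{e:two},
$\|U_{k+1}-U_k\|\leq\mu\max\{\eta_k,\nu_k\}$. Since the steps are
nonincreasing, $\sum_k\|h_k\|\leq C$. Next,
\[
f_k=\gamma_kU_k\big(Bx_k-B(x_k-\gamma_kU_kv-r_k)-\gamma_k\xi+a_k\big).
\]
We have $\|f_0\|\leq C$. For $k\geq1$, we use \eqref{e:ray} with $x=x_k$,
$h=\gamma_k$, and $t=t_k\geq k\gamma_k$ to get
\[
\|f_k\|\leq C\Big(\frac{\gamma_k\Delta_k}{\sqrt k}+\gamma_k^3
+\gamma_k\|U_kv-g\|+\|a_k\|\Big).
\]
Set $\Sigma_n=\sum_{k<n}\gamma_k^6$. By (iii)(a), H\"older's inequality with
exponents $3$ and $3/2$, and Hardy's inequality in $\ell^{3/2}$,
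\[
\sum_{k=1}^{n-1}\frac{\gamma_k^2\Delta_k^2}k
\leq C\sum_{k=1}^{n-1}\gamma_k^2
\Big(\frac1k+\frac1k\sum_{j<k}\gamma_j^4\Big)
\leq C\,\Sigma_n^{1/3}\big(1+\Sigma_n^{2/3}\big).
\]
Thus $\sum_{k<n}\|f_k\|^2\leq C(1+\Sigma_n)$. Since $\|r_{n-1}\|\leq C$, the
claim follows from \eqref{e:track}.

\medskip
(iv)(a): Set $V_k=\prod_{j\geq k}(1+\nu_j)\,U_k$. Then
$V_k\succcurlyeq V_{k+1}$ and $V_k\to U$ pointwise, so
$V_k\succcurlyeq U$. Given $m\in\NN$ and $(z,w)\in\gra M$, set $z_m=z$,
$w_{m-1}=w$, and
\begin{equation}\label{e:ppa}
(\forall k\geq m)\quad z_{k+1}=J_{\gamma_kU_kM}\,z_k,\qquad
w_k=\gamma_k^{-1}W_k(z_k-z_{k+1})\in Mz_{k+1}.
\end{equation}
Then $h_k=0$. Monotonicity at $z_k$ and $z_{k+1}$ gives
$\scal{w_k}{w_k-w_{k-1}}_{U_k}\leq0$, so
$\|w_k\|_{V_k}\leq\|w_{k-1}\|_{V_k}$. Hence
\begin{equation}\label{e:w}
(\forall k\geq m)\quad\|w_k\|_U\leq\|w_k\|_{V_k}\leq\|w\|_{V_m}.
\end{equation}
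Let $\delta>0$. Choosing $w$ close to $v$ and then $m$ large, we get
$\sup_{k\geq m}\|w_k-v\|\leq\delta$ from \eqref{e:proj} and \eqref{e:w}.
Then \eqref{e:f} and \eqref{e:track} give
\[
\Big(\sum_{k<n}\gamma_k^2\|u_k-v\|^2\Big)^{1/2}\leq O(1)
+\delta\Big(\sum_{k<n}\gamma_k^2\Big)^{1/2}
+C(\|v\|+\delta)\Big(\sum_{k<n}\gamma_k^4\Big)^{1/2}.
\]
Divide by $(\sum_{k<n}\gamma_k^2)^{1/2}$, let $n\to+\infty$, and then let
$\delta\to0$.

\medskip
(iv)(b): Let $N\geq2$. For $N/2\leq k\leq N$, we have
$\gamma_N\leq\gamma_k\leq2\gamma_N$. Let $N/2\leq j<N$, and use
\eqref{e:ppa} with $m=j+1$ and $(z,w)=(p_j,u_j)$. By \eqref{e:hpe} and
\eqref{e:xp}, $\|x_m-z_m\|=\|e_j\|\leq C\gamma_j^2\|u_j\|$. So
\eqref{e:f}, \eqref{e:track}, and \eqref{e:w} yield
\[
\sum_{k=j+1}^N\|u_k-w_k\|^2\leq C(N-j)\gamma_N^2\|u_j\|^2.
\]
At least $(N-j)/2$ of these indices satisfy $N-k<(N-j)/2$. For one of
them, $\|u_k-w_k\|\leq C\gamma_N\|u_j\|$, and then \eqref{e:w} gives
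\[
\|u_k\|_{V_k}\leq(1+C\gamma_N)\|u_j\|_{V_j}.
\]
Repeat the argument with $k$ in place of $j$. We reach $N$ after at most
$\log_2N$ rounds, so
\begin{equation}\label{e:last}
\|u_N\|_U\leq(1+C\gamma_N)^{\log_2N}\min_{N/2\leq j\leq N}\|u_j\|_{V_j}.
\end{equation}
Since $\theta<1/2$, we have $\sum_{k\leq N}\gamma_k^2=O(N\gamma_N^2)$, and
(iv)(a) implies $\min_{N/2\leq j\leq N}\|u_j-v\|\to0$. Since
$\gamma_N\log_2N\to0$, \eqref{e:last} gives
$\varlimsup\|u_N\|_U\leq\|v\|_U$. By \eqref{e:proj}, $u_N\to v$.
\end{proof}

\begin{remark}
We comment on the scope of the theorem and on the origin of the arguments.
\begin{enumerate}
\item If $\inf_n\gamma_n>0$, as in \cite{Vu}, exactly one of three cases
occurs. If $0\in\ran M$, the iterates converge weakly to a zero; this is
\cite[Theorem~3.1]{Vu}. If $0\in\cran M\smallsetminus\ran M$, they are
unbounded and $x_n=o(n)$. If $0\notin\cran M$, they escape at linear speed
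in the direction $-Uv$, and $Uv$ strictly separates $0$ from $\ran M$.
\item In the second case, Theorem~\ref{t:main}(ii) gives
$\|x_n\|\to+\infty$ in finite dimension. We do not settle whether this
holds in infinite dimension.
\item The reading \eqref{e:hpe} of Tseng's step as an inexact proximal step
is due to Solodov and Svaiter \cite{SS1}. Comparison with proximal
trajectories is a standard tool \cite{PS}. Two-sided estimates of a
nonlinear semigroup by the resolvent of its generator \cite{Plant} are the
model for Theorem~\ref{t:main}(ii). The passage from averages to the last
iterate in (iv)(b) is in the spirit of \cite{SZ}.
\end{enumerate}
\end{remark}

By \emph{Tseng's algorithm with step $\gamma$} we mean \eqref{e:alg} with
$U_n=\Id$, $\gamma_n=\gamma$, and no errors. In that case
$u_n=(x_n-x_{n+1})/\gamma$. The next example shows that the term
$(\sum_{k<n}\gamma_k^6)^{1/2}$ in Theorem~\ref{t:main}(iii)(b) is needed for
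each of the two parts of $\Delta_n$. As in \cite{GL}, we prescribe a
trajectory and then extend the operators.

\begin{example}\label{ex:sharp}
There is an absolute constant $c>0$ with the following property. For every
$\gamma\in\left]0,1\right[$, there exist $\KK$, $A$, $B$, and $x_0$ as in
Theorem~\ref{t:main}, with $\beta=1$, $\|v\|=1$, $v\in M0$, and
$\|x_0\|\leq1$, for which Tseng's algorithm with step $\gamma$ satisfies
\begin{equation}\label{e:sharp}
\|u_n-v\|\geq c\gamma^2\quad(n\in\NN),\qquad
\|x_n-x_0+n\gamma v\|\geq c\gamma^3\sqrt n\quad(n\geq22/\gamma).
\end{equation}
There is also an instance in $\RR^4$, with the same normalization, for
which $(x_n-x_{n+1})_{n\in\NN}$ does not converge.
\end{example}

\begin{proof}
Set $\kappa=\gamma/2$ and $L=\lceil5/\kappa\rceil\leq11/\gamma$. The function
$\Phi(\lambda)=\int_0^1\omega^2|e^{i\lambda\omega}-1|^2d\omega$ is continuous
and positive for $\lambda>0$, is equivalent to $\lambda^2/5$ at $0$, and
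tends to $2/3$ at $+\infty$. So $\Phi(\lambda)\geq c_0\min\{\lambda,1\}^2$
for an absolute constant $c_0\in\left]0,1/5\right]$. Put
$\tau=\sqrt{c_0/8}\,L^{-2}$.

Let $\GG=L^2([0,1];\CC)\oplus\ell^2(\NN)$, viewed as a real Hilbert space.
Let $(\mathsf e_j)_{j\in\NN}$ be the standard basis of $\ell^2(\NN)$, and set
$\mathsf g_k=\mathsf e_k+\cdots+\mathsf e_{k+L-1}$,
$\zeta(\omega)=e^{i\omega/L}$, and $\varphi=(1-i)(\zeta-1)$. Define
\[
\mathsf y_n=\Big(\zeta^n,\tau\sum_{k<n}\mathsf g_k\Big),\quad
\mathsf f_n=(\varphi\zeta^n,0),\quad
\mathsf p_n=\mathsf y_{n+1}-\mathsf f_n,\quad
\mathsf a_n=\mathsf y_n-\mathsf y_{n+1}.
\]
We have
$\operatorname{Re}\big((\zeta-\varphi)(1-\overline\zeta)\big)
=|\zeta-1|^2/2\geq\omega^2/(8L^2)$ and
$\scal{\mathsf g_j}{\mathsf g_k}=\max\{L-|j-k|,0\}$. Hence, for
$h=n-m\geq1$,
\begin{align}
\scal{\mathsf p_n-\mathsf p_m}{\mathsf a_n-\mathsf a_m}
&\geq\frac{\Phi(h/L)}{8L^2}-\tau^2\min\{h,L\}\geq0,\label{e:m1}\\
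\scal{\mathsf p_m}{\mathsf a_m}
&\geq\frac1{24L^2}-\tau^2L^2\geq0.\label{e:m2}
\end{align}
Put $\sigma=\kappa/(1-\kappa/2+\kappa^2)\in[\kappa,16\kappa/15]$ and
$\delta=\sigma/3$. By \eqref{e:m1} and \eqref{e:m2}, there is a maximally
monotone operator $A_0$ on $\GG$ with $0\in A_00$ and
$\delta\mathsf a_n\in A_0(\delta\mathsf p_n)$ for every $n$.

Next, define $F$ on a subset of $\RR\oplus\GG$ by
\[
F(\sigma,\delta\mathsf y_n)=(\kappa\sigma/2,\delta\mathsf f_n),\qquad
F(0,\delta\mathsf p_n)=F(0,0)=(0,0)\qquad(n\in\NN).
\]
We check that $F/\kappa$ is firmly nonexpansive. For
$\phi=\omega/L\leq\kappa/5$,
\[
\kappa\operatorname{Re}\varphi-|\varphi|^2
=\kappa\sin\phi-(4+\kappa)(1-\cos\phi)\geq\kappa\phi/2-5\phi^2/2\geq0.
\]
So $\kappa\scal{\mathsf y_n-\mathsf y_m}{\mathsf f_n-\mathsf f_m}
\geq\|\mathsf f_n-\mathsf f_m\|^2$, which covers two points with first
coordinate $\sigma$. For two points with first coordinate $0$ there is
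nothing to prove. For the mixed pairs, let
$\mathsf p\in\{0,\mathsf p_0,\mathsf p_1,\ldots\}$. We have
$\|\mathsf f_n\|\leq\sqrt2/L\leq\kappa/3$, and the $L^2$ component of
$\mathsf y_n-\mathsf p$ has norm at most $3$. Thus
\[
\kappa\Big(\frac{\kappa\sigma^2}2
+\delta^2\scal{\mathsf y_n-\mathsf p}{\mathsf f_n}\Big)
-\frac{\kappa^2\sigma^2}4-\delta^2\|\mathsf f_n\|^2
\geq\kappa^2\Big(\frac{\sigma^2}4-\frac{10\delta^2}9\Big)\geq0.
\]
Therefore $F$ extends to a monotone $\kappa$-Lipschitzian operator on
$\RR\oplus\GG$.

On $\KK=\RR\oplus\RR\oplus\GG$, set
\[
A(r,s,y)=\{1\}\times N_{\{0\}}s\times A_0y,\qquad
B(r,s,y)=(-\kappa s,\kappa r,0)+\big(0,F(s,y)\big),
\]
where $N_{\{0\}}0=\RR$ and $N_{\{0\}}s=\varnothing$ for $s\neq0$. Then $A$ is
maximally monotone, and $B$ is monotone and $\gamma$-Lipschitzian. Every
element of $\ran M$ has first coordinate $1$, and $(1,0,0)\in M0$. So
$v=(1,0,0)$. Apply one iteration of Tseng's algorithm with step $1$ to
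$x_n=(-n,\sigma,\delta\mathsf y_n)$. Since
$\mathsf y_n-\mathsf f_n=\mathsf p_n+\mathsf a_n$, we get
$p_n=(-n-1+\kappa\sigma,0,\delta\mathsf p_n)$ and
\[
x_{n+1}=p_n+Bx_n-Bp_n
=\big(-n-1,\;\kappa+\kappa\sigma/2-\kappa^2\sigma,\;\delta\mathsf y_{n+1}\big).
\]
The middle coordinate equals $\sigma$, so the formula for $x_n$ holds for
all $n$ if it holds for $n=0$. Consequently,
$\|u_n-v\|=\delta\|\mathsf a_n\|\geq\delta/(\sqrt{12}L)$. For $n\geq2L$, at
least $n/2$ coordinates of $\sum_{k<n}\mathsf g_k$ equal $L$, so
$\|x_n-x_0+nv\|\geq\delta\tau L\sqrt{n/2}$. Both $\delta/L$ and
$\delta\tau L$ are at least an absolute constant times $\gamma^2$, and
$\|x_0\|^2=\sigma^2+\delta^2\leq1$.

Now replace $A$, $B$, $x_0$ by $A(\cdot/\gamma)$, $B(\cdot/\gamma)$,
$\gamma x_0$, and use the step $\gamma$. The Lipschitz constant becomes
$1$, the iterates become $\gamma x_n$, and $v$ and $u_n$ are unchanged.
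This proves \eqref{e:sharp}.

For the last claim, take $\GG=\CC$ and $\zeta=e^{i/L}$, and omit the
$\ell^2$ components. The pointwise inequalities above, at $\omega=1$, again
provide $A_0$ and $F$. We obtain $u_n=(1,0,\delta(1-\zeta)\zeta^n)$, which
does not converge.
\end{proof}

\begin{corollary}\label{c:exact}
Let $\varepsilon\in\left]0,1\right[$, $\gamma\in\left]0,1-\varepsilon\right]$,
and $n\geq1$. Let $\mathcal E_n(\gamma)$ be the supremum of
$\|(x_0-x_n)/(n\gamma)-v\|$ for Tseng's algorithm with step $\gamma$, taken
over all $\KK$, $A$, $B$, $x_0$ such that $\beta=1$, $\|v\|=1$, and
$v\in Mz$ for some $z$ with $\|x_0-z\|\leq1$. Then
\begin{equation}\label{e:exact}
c\Big(\frac1{n\gamma}+\frac{\gamma^2}{\sqrt n}\Big)\leq\mathcal E_n(\gamma)
\leq C\Big(\frac1{n\gamma}+\frac{\gamma^2}{\sqrt n}\Big),
\end{equation}
where $c>0$ is absolute and $C$ depends only on $\varepsilon$. In
particular, $\inf_\gamma\mathcal E_n(\gamma)\asymp n^{-5/6}$, and this order
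is attained by $\gamma=(1-\varepsilon)n^{-1/6}$.
\end{corollary}

\begin{proof}
Theorem~\ref{t:main}(iii)(b) gives
$\|x_n-x_0+n\gamma v\|\leq1+\Delta_n\leq C(1+\gamma^3\sqrt n)$, which is the
upper bound. On $\RR^2$, take $A(r,s)=\{1\}\times N_{\{0\}}s$, $B=0$, and
$x_0=(0,1)$. Then $v=(1,0)\in M0$ and $x_n=(-n\gamma,0)$ for $n\geq1$, so
$n\gamma\,\mathcal E_n(\gamma)\geq1$. This gives the lower bound when
$n<22/\gamma$, since then $\gamma^3\sqrt n\leq\sqrt{22}$. For
$n\geq22/\gamma$, combine it with \eqref{e:sharp}. Finally,
$1/(n\gamma)\geq n^{-5/6}$ if $\gamma\leq n^{-1/6}$, and
$\gamma^2/\sqrt n\geq n^{-5/6}$ otherwise.
\end{proof}

\begin{remark}
The number of iterations need not be known in advance. In a fixed metric
and without errors, the steps $\gamma_n=\gamma_0(n+1)^{-1/6}$ give
$u_n\to v$ and, if $v\in\ran M$,
$\|x_n/t_n+Uv\|=O(n^{-5/6}\sqrt{\log n})$. The lower bound in
\eqref{e:exact} concerns the normalized iterates of Tseng's algorithm with a
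constant step; it is not a statement about other methods.
\end{remark}

Condition \eqref{e:two} cannot be omitted from Theorem~\ref{t:main}(iv)(a),
even when $B=0$.

\begin{example}
Let $\KK=\ell^2(\NN)$, and let $U_n\mathsf e_j=6\mathsf e_j$ for $j\leq n$ and
$U_n\mathsf e_j=\mathsf e_j$ for $j>n$. Take $B=0$, $\beta=1/12$,
$\varepsilon=1/2$, $\gamma_n=1$, $x_0=0$, and no errors. Then
\eqref{e:metric} holds with $\eta_n=0$, and there is a maximally monotone
$A$ for which $v=0$ but $\|u_n\|=\sqrt5$ for every $n$.
\end{example}

\begin{proof}
Set $u_n=\mathsf e_n+2\mathsf e_{n+1}$ and
$x_{n+1}=x_n-U_nu_n=x_n-6\mathsf e_n-2\mathsf e_{n+1}$. The scalar product
$\scal{x_{n+1}-x_{m+1}}{u_n-u_m}$ equals $2$ if $n=m+1$, and $0$ if
$n\geq m+2$. So some maximally monotone $A$ satisfies $u_n\in Ax_{n+1}$ for
all $n$, and these sequences are then generated by \eqref{e:alg}. Since
$\|x_n\|=O(\sqrt n)$, Theorem~\ref{t:main}(i) gives $v=0$.
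\end{proof}

\section{Inconsistent inclusions involving Lipschitzian operators}\label{s:4}

The primal--dual algorithm of \cite{CP} and its variable metric version
\cite[Corollary~4.2]{Vu} were analyzed for solvable inclusions.
Theorem~\ref{t:main} shows that, for arbitrary data, the same iteration
finds the nearest point in the closure of the set of solvable data. We write
$B\,\square\,D=(B^{-1}+D^{-1})^{-1}$ for the parallel sum.

\begin{problem}\label{p:1}
Let $\HH,\GG_1,\ldots,\GG_m$ be Hilbert spaces, with direct sum $\KK$. Let
$A\colon\HH\to2^\HH$ and $B_i\colon\GG_i\to2^{\GG_i}$ be maximally monotone.
Let $C\colon\HH\to\HH$ and $D_i^{-1}\colon\GG_i\to\GG_i$ be monotone and
Lipschitzian, with constants $\beta_0>0$ and $\beta_i>0$, and let
$L_i\colon\HH\to\GG_i$ be bounded and linear. Denote by $S$ the set of all
$(z,r_1,\ldots,r_m)\in\KK$ for which
\begin{equation}\label{e:primal}
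z\in Ax+\sum_{i=1}^mL_i^*\big((B_i\,\square\,D_i)(L_ix-r_i)\big)+Cx
\end{equation}
has a solution $x\in\HH$. Given any $(z,r_1,\ldots,r_m)\in\KK$, find the
point of $\overline S$ nearest to it.
\end{problem}

\begin{corollary}
In Problem~\ref{p:1}, set
$\beta=\max_{0\leq i\leq m}\beta_i+(\sum_{i=1}^m\|L_i\|^2)^{1/2}$. Let the
operators $U_n=U_{0,n}\oplus\cdots\oplus U_{m,n}$ on $\KK$ and the steps
$\gamma_n$ be as in Theorem~\ref{t:main}, and write
$U=U_{0,\infty}\oplus\cdots\oplus U_{m,\infty}$. Starting from
$(x_0,s_{1,0},\ldots,s_{m,0})\in\KK$, iterate
\begin{equation}\label{e:pd}
\left\lfloor
\begin{array}{l}
p_n=J_{\gamma_nU_{0,n}A}
\big(x_n-\gamma_nU_{0,n}(Cx_n+\sum_iL_i^*s_{i,n}-z)\big)\\
\text{for }i=1,\ldots,m\\
\left\lfloor
\begin{array}{l}
q_{i,n}=J_{\gamma_nU_{i,n}B_i^{-1}}
\big(s_{i,n}+\gamma_nU_{i,n}(L_ix_n-D_i^{-1}s_{i,n}-r_i)\big)\\
s_{i,n+1}=q_{i,n}+\gamma_nU_{i,n}
\big(L_i(p_n-x_n)-D_i^{-1}q_{i,n}+D_i^{-1}s_{i,n}\big)
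\end{array}\right.\\
x_{n+1}=p_n-\gamma_nU_{0,n}
\big(Cp_n-Cx_n+\sum_iL_i^*(q_{i,n}-s_{i,n})\big).
\end{array}\right.
\end{equation}
Then $\overline S$ is nonempty and convex. Let
$(\overline z,\overline r_1,\ldots,\overline r_m)$ be the projection of
$(z,r_1,\ldots,r_m)$ onto $\overline S$ for the norm $\|\cdot\|_U$.
\begin{enumerate}
\item $x_n/t_n\to U_{0,\infty}(z-\overline z)$ and
$s_{i,n}/t_n\to U_{i,\infty}(\overline r_i-r_i)$ for every $i$.
\item The sequence $(x_n,s_{1,n},\ldots,s_{m,n})_{n\in\NN}$ is bounded if and
only if \eqref{e:primal} has a solution. If there is none and $\KK$ is
finite-dimensional, its norm tends to $+\infty$.
\item If $(\overline z,\overline r_1,\ldots,\overline r_m)\in S$, $U_n=U$,
and $\gamma_n=\gamma_0(n+1)^{-1/6}$, then the errors in {\rm(i)} are
$O(n^{-5/6}\sqrt{\log n})$.
\end{enumerate}
\end{corollary}

\begin{proof}
Following \cite{CP}, define on $\KK$
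\begin{align*}
\boldsymbol A(x,s_1,\ldots,s_m)
&=(Ax-z)\times(r_1+B_1^{-1}s_1)\times\cdots\times(r_m+B_m^{-1}s_m),\\
\boldsymbol B(x,s_1,\ldots,s_m)
&=\Big(Cx+\sum_iL_i^*s_i,\;D_1^{-1}s_1-L_1x,\;\ldots,\;D_m^{-1}s_m-L_mx\Big).
\end{align*}
The operator $\boldsymbol A$ is maximally monotone. The operator
$\boldsymbol B$ is the sum of a monotone $(\max_i\beta_i)$-Lipschitzian
operator and a skew linear operator of norm at most
$(\sum_i\|L_i\|^2)^{1/2}$, so it is monotone and $\beta$-Lipschitzian.
Iteration \eqref{e:pd} is \eqref{e:alg} for $(\boldsymbol A,\boldsymbol B)$,
without errors. Moreover,
$(w_0,\ldots,w_m)\in(\boldsymbol A+\boldsymbol B)(x,s_1,\ldots,s_m)$ if and
only if
\[
z+w_0\in Ax+Cx+\sum_iL_i^*s_i\quad\text{and}\quad
s_i\in(B_i\,\square\,D_i)(L_ix-r_i+w_i)\quad(1\leq i\leq m).
\]
Hence $(w_0,\ldots,w_m)\in\ran(\boldsymbol A+\boldsymbol B)$ if and only if
$(z+w_0,r_1-w_1,\ldots,r_m-w_m)\in S$. So $\overline S$ is nonempty and
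convex and, since $U$ is block diagonal,
$v=(\overline z-z,r_1-\overline r_1,\ldots,r_m-\overline r_m)$. The three
claims now follow from parts (i), (ii), and (iii)(b) of
Theorem~\ref{t:main}.
\end{proof}

\end{document}
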